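# Provable Subspace Identification Under General Nonlinear Mixtures: One Spectral Zero Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear mixture $x_t=g(s_t)$ cannot be inverted blindly without further information. Existing guarantees typically take that information from independence, auxiliary variables, or a parametric latent model. For post-nonlinear mixtures, Lyu and Fu showed that a null space of the mixing matrix can replace such assumptions. This work shows that a null space *along time* does the same for general nonlinear mixtures.

We model the latent vector as an unknown linear filtering of a stationary, weakly mixing process that has a conditional density given its past and future. Its dependence across components and time is otherwise arbitrary. If the filter vanishes at a single frequency, the latent vector is identifiable up to an affine map under any bi-Lipschitz $g$. For rational matrix filters, we determine exactly which latent directions are always identifiable: they are the values taken by the null sequences of the filter. The results also cover post-nonlinear mixtures with square or fat mixing matrices. The learning criterion is linear in the demixing function and is solved by a generalized eigendecomposition. For finite filters with Markov inputs and a zero of order $r$, one trajectory of length $N$ gives mean squared error $\widetilde O(N^{-2r})$, plus the approximation error of the learner.

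## 1 Introduction

Unsupervised mixture learning seeks latent components $s_t$ from observations $x_t=g(s_t)$, where $g$ is unknown. When $g$ is nonlinear, even independent components are not identifiable from i.i.d. samples [2]. Positive results therefore add structure, and most of them constrain how the components depend on one another [3–12].

Lyu and Fu [1] asked whether the nonlinearity can be removed without such constraints. They considered the post-nonlinear (PNL) model [13], in which a linear mixture is followed by scalar distortions. Their answer was that a tall mixing matrix creates linear relations among the channels, and that restoring these relations undoes the distortions. Three restrictions remain in their approach. The nonlinearity must act channel by channel, there must be more channels than sources, and the learning problem is nonconvex.

We remove all three by using linear relations among *time samples*. Suppose, for example, that $s_t=w_t-w_{t-1}$ is the displacement of a system confined to a bounded region. Long sums of $s_t$ telescope, so its spectrum vanishes at frequency zero. We prove that, under mild conditions, the only features of $x_t$ whose spectrum vanishes in this way are the affine functions of $s_t$. No model of the dynamics of $w_t$ is needed. The contributions are the following.

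**Identification of General Nonlinear Mixtures.** One spectral zero removes an arbitrary mixing nonlinearity (Theorem 1). To our knowledge, no earlier result gives affine identifiability for this class of mixing maps and dependent latent processes.

**An Exact Identifiability Condition.** For rational matrix filters and for general scalar filters, we characterize the directions that are identifiable for every admissible input (Theorem 2). A temporal null space is necessary as well as sufficient. Neither the filter nor its zeros need to be known.

**Finite Samples and Global Optimization.** We analyze an eigenvector estimator that uses one trajectory and an imperfect function class (Theorem 3). The guarantee applies to the output of the algorithm, and it covers filters whose zero is only approximate.

**Notations.** Frequencies lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\hat a(\omega)=\sum_t a_te^{i\omega t}$. The symbol $*$ denotes convolution, $\top$ the transpose without conjugation, and $Dh$ the Jacobian. The spectral measure $\mu_y$ of a stationary scalar process satisfies $\mathbb E|\sum_t a_ty_t|^2=\int|\hat a|^2d\mu_y$; the process is not centered first. Constants $C$ may change from line to line.

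## 2 Background

### 2.1 Nonlinear Mixtures and Model Identification

For unrestricted smooth mixing, identifiability is known when the components are conditionally independent given an auxiliary variable [3], or are mutually independent processes with suitable temporal dependence [4–6]. Dependent components have been handled through conditional independence given the past [7], prescribed mechanisms [8], or parametric transition laws [9]. Other results restrict both the mixing and the latent law. Examples are piecewise affine maps with Gaussian mixtures [10, 11] and analytic maps with independent Laplace-like sources [12].

Our criterion is closer to a signal processing idea: nonlinear distortion spreads a spectrum. Doğançay [14] and Duarte et al. [15] used this to compensate scalar distortions of band-limited signals, including PNL mixtures. For Gaussian inputs, Hermite expansions describe the spreading [16], and they show that nonlinear transformations destroy antipersistence [17]. We treat multivariate nonlinearities and nonparametric dependent inputs, and we need one vanishing frequency in place of an empty band.

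### 2.2 Temporal Null Spaces

We consider the model

$$
x_t=g(s_t),\qquad s_t=\sum_{u\in\mathbb Z}A_{t-u}w_u,\qquad t\in\mathbb Z, \tag{1}
$$

where $x_t\in\mathbb R^M$, $s_t\in\mathbb R^K$, $w_t\in\mathbb R^J$, and $g$ is injective and Borel. The real filter $A$ has one of two types.

- **Rational.** The matrix $\hat A(\omega)$ is a rational function of $e^{i\omega}$ with no pole on the unit circle, and it has rank $K$ at some frequency. This includes stable vector ARMA filters.
- **Scalar.** Here $A_t=a_tI_K$, with $a\ne0$ and $\sum_t|t||a_t|<\infty$. The zero set $Z=\{\omega:\hat a(\omega)=0\}$ may be infinite, so band-limiting filters are included.

Define $(A^\top q)_u=\sum_tA_{t-u}^\top q_t$. Let $\mathcal N(A^\top)$ be the space of sequences $q:\mathbb Z\to\mathbb C^K$ with $A^\top q=0$. We allow polynomial growth for rational filters and require boundedness for scalar filters. Set

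$$
\mathcal V(A)=\{q_0:\ q\in\mathcal N(A^\top)\text{ is real}\}\subseteq\mathbb R^K. \tag{2}
$$

The sequence $e^{i\omega t}c$ is a null sequence exactly when $\hat A(\omega)^\top c=0$. Hence $\mathcal V(A)=\mathbb R^K$ whenever $\hat A(\omega_0)=0$ for some $\omega_0$. For a scalar filter with $Z=\emptyset$, Wiener's lemma gives $\mathcal V(A)=\{0\}$.

In [1], a null vector gives an equation that every sample satisfies. Here there need be no equation on any finite set of samples. For a rational filter with white Gaussian input, every finite window of $s$ has an everywhere positive density.

## 3 Proposed Approach

Fix a smooth, compactly supported function $\chi$ with $\chi(0)=1$. Given a set of frequencies $\Omega$, the population criterion is

$$
\boxed{\ \text{find } f:\mathbb R^M\to\mathbb C\quad\text{s.t.}\quad\lim_{n\to\infty}\mathbb E\Big|\sum_t\chi(t/n)e^{i\omega t}f(x_t)\Big|^2=0,\quad\forall\omega\in\Omega.\ } \tag{3}
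$$

When the limit vanishes, we say that $f(x_t)$ has a *notch* at $\omega$. The solutions of (3) form a linear space. No invertibility constraint is imposed on $f$.

### 3.1 Provable Nonlinearity Removal

We adapt the locally free components of [1] to a time series.

**Definition 1 (Locally Free Process).** A process $w$ is *locally free* if, for every $u$, the conditional law of $w_u$ given $(w_t)_{t\ne u}$ almost surely has a Lebesgue density.

The density need not be smooth or have full support. Every stationary Markov chain of finite order with a transition density is locally free. So is every process whose samples are independent, with densities, conditionally on a hidden process. In particular, any process becomes locally free after the addition of arbitrarily weak independent white Gaussian noise.

**Assumption 1.** The process $w$ is stationary, weakly mixing and locally free, with $\mathbb E\|w_0\|^2<\infty$. The law of $s_0$ is equivalent to Lebesgue measure on a connected open set $\mathcal S\subseteq\mathbb R^K$.

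Weak mixing means that the time shift has no nonconstant eigenfunction. It follows from $\alpha$-mixing at any rate.

**Theorem 1 (Nonlinearity Removal).** *Consider (1) under Assumption 1. For a rational filter, let $\Omega$ be any nonempty set. For a scalar filter, let $\Omega=Z\neq\emptyset$. If $f$ solves (3) and $f\circ g$ is Lipschitz on $\mathcal S$, then*

$$
f(g(s))=c^\top s+d\quad\forall s\in\mathcal S,\qquad\text{with }\hat A(\omega)^\top c=0\quad\forall\omega\in\Omega. \tag{4}
$$

*Conversely, $c^\top g^{-1}$ solves (3) for every such $c$.*

For a rational filter, a notch at any frequency thus certifies that a feature is affine in the latent vector. If $\hat A(\omega_0)=0$, the solutions for $\Omega=\{\omega_0\}$ span the whole latent subspace.

The proof perturbs one input sample and follows the effect on the tapered sums. Tapered sums of vanishing variance are the standard tool in rigidity theory [18, 19], where they show that part of a random configuration is determined by the rest. We combine them with the differentiation of a null-space equation used in [1].

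**Definition 2 (Annihilation).** A sequence $q$ *annihilates* a process $y$ if there are finitely supported sequences $q^{(n)}$ and constants $C,j$ such that

$$
q^{(n)}_t\to q_t\ \ \forall t,\qquad\|q_t^{(n)}\|\le C(1+|t|)^j,\qquad\sum_tq_t^{(n)\top}y_t\to0\ \text{ in probability}.
$$

When working with scalar filters, we require $j=0$.

This property depends only on the law of $y$. A notch at $\omega$ implies annihilation by $e^{i\omega t}$. The next two facts are proved in Appendix A.

**Lemma 1.** *If $\hat A(\omega)^\top c=0$, then $c^\top s_t$ has a notch at $\omega$. For a rational filter, $\mathcal N(A^\top)$ is finite-dimensional and shift-invariant, and each of its elements annihilates $s$.*

**Lemma 2.** *If $w$ is weakly mixing, every finite-dimensional, shift-invariant space of measurable functions of $w$ consists of almost surely constant functions.*

The main step shows that the Jacobian carries annihilating sequences into the null space of the filter.

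**Lemma 3 (Transport of Null Sequences).** *Under Assumption 1, let $h:\mathcal S\to\mathbb C^k$ be Lipschitz, and let $q$ annihilate $(h(s_t))_t$. Then, almost surely,*

$$
\rho:=\big(Dh(s_t)^\top q_t\big)_{t\in\mathbb Z}\in\mathcal N(A^\top). \tag{5}
$$

**Proof:** Pass to a subsequence along which $F_n(w)=\sum_tq_t^{(n)\top}h(s_t)$ tends to zero almost surely. Let $\mathcal E$ be the set of input sequences for which all series in (1) converge, every $s_t$ is a point of $\mathcal S$ at which $h$ is differentiable, and $F_n\to0$. By Rademacher's theorem, $\mathcal E$ has probability one.

Fix $u$ and condition on $(w_t)_{t\ne u}$. Let $E\subseteq\mathbb R^J$ be the corresponding section of $\mathcal E$. By local freedom and the Lebesgue density theorem, $w_u$ almost surely belongs to $E$ and is a density point of $E$.

Replacing $w_u$ by $w_u+\Delta\in E$ changes $s_t$ to $s_t+A_{t-u}\Delta$. Both versions of $F_n$ tend to zero. The $t$th term of their difference is bounded by

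$$
C(1+|t|)^j\|A_{t-u}\|\,\|\Delta\|, \tag{6}
$$

which is summable in $t$ and does not depend on $n$. Dominated convergence gives the exact identity

$$
\sum_tq_t^\top\big[h(s_t+A_{t-u}\Delta)-h(s_t)\big]=0. \tag{7}
$$

Let $e$ be any unit vector. Since $w_u$ is a density point, there are admissible $\Delta\to0$ with $\Delta/\|\Delta\|\to e$. Divide (7) by $\|\Delta\|$ and use (6) again to obtain

$$
\sum_tq_t^\top Dh(s_t)A_{t-u}e=0.
$$

Thus $(A^\top\rho)_u=0$ almost surely. There are countably many $u$, and $\|\rho_t\|\le C\|q_t\|$, so (5) follows. ∎

**Lemma 4.** *Under Assumption 1, let $h:\mathcal S\to\mathbb C^k$ be Lipschitz.*

*(a) Suppose that $A$ is rational. Let $\mathcal Q$ be a finite-dimensional, shift-invariant space of sequences that annihilate $h(s_t)$. For each $q\in\mathcal Q$, the sequence $\rho$ in (5) is deterministic, and $q_0^\top h(s)-\rho_0^\top s$ is constant on $\mathcal S$.*

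*(b) Suppose that $A$ is scalar. Let $\Sigma(h)$ be the union of the supports of the spectral measures of the entries of $Dh(s_t)$. If every entry of $h(s_t)$ has a notch at $\omega$, then $\omega+\Sigma(h)\subseteq Z$. If $\Sigma(h)$ is finite, then $h$ is affine.*

**Proof:** (a) Consider the span of all coordinates of $Dh(s_t)^\top q_t$, over $t\in\mathbb Z$ and $q\in\mathcal Q$. By Lemma 3, this space of random variables has dimension at most $\dim\mathcal Q\cdot\dim\mathcal N(A^\top)<\infty$.

The time shift sends $Dh(s_t)^\top q_t$ to $Dh(s_{t+1})^\top q'_{t+1}$, where $q'_{t+1}=q_t$ and $q'\in\mathcal Q$. The space is therefore shift-invariant, and Lemma 2 shows that $\rho$ is deterministic. Consequently $q_0^\top h$ has gradient $\rho_0$ almost everywhere on $\mathcal S$. It is Lipschitz and $\mathcal S$ is connected, so the claim follows.

(b) Let $y_t$ be an entry of $Dh(s_t)$. Lemma 3 gives $\sum_ta_te^{i\omega t}y_t=0$, and hence

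$$
\int|\hat a(\omega+\xi)|^2\,d\mu_y(\xi)=0.
$$

Continuity of $\hat a$ gives the inclusion. If $\mu_y$ has finite support, the variables $y_t$ span a finite-dimensional shift-invariant space. Thus a finite $\Sigma(h)$ makes $Dh$ constant almost everywhere, by Lemma 2. ∎

**Proof of Theorem 1:** The converse statement is in Lemma 1. Put $h=f\circ g$.

For a rational filter, fix $\omega\in\Omega$ and apply Lemma 4(a) to the span of $(e^{i\omega t})_t$. This gives $h(s)=c^\top s+d$. Then (5) says that $e^{i\omega t}c$ is a null sequence, so $\hat A(\omega)^\top c=0$.

For a scalar filter, Lemma 4(b) gives

$$
\Sigma(h)\subseteq\Gamma:=\{\xi\in\mathbb T:\ \xi+Z\subseteq Z\}. \tag{8}
$$

The set $\Gamma$ is a closed subsemigroup of the compact group $\mathbb T$, and hence a closed subgroup. It is proper because $\emptyset\ne Z\ne\mathbb T$. It is therefore finite, and $h$ is affine. ∎

### 3.2 An Exact Identifiability Condition

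We now compare arbitrary models of the same data. They may have different filters, inputs and dimensions.

**Theorem 2 (Identifiable Directions).**

*(a) Let $(g,A,w)$ and $(\tilde g,\tilde A,\tilde w)$ satisfy Assumption 1, with filters of the same type. Suppose that $g$ and $\tilde g$ are bi-Lipschitz on $\mathcal S$ and $\tilde{\mathcal S}$, and that both models generate the same law of $(x_t)_t$. Put $\tilde s_t=\tilde g^{-1}(x_t)$. Then $\tilde K=K$, and the following spaces of random variables coincide:*

$$
\{c^\top s_t+d:\ c\in\mathcal V(A),\ d\in\mathbb R\}=\{\tilde c^\top\tilde s_t+d:\ \tilde c\in\mathcal V(\tilde A),\ d\in\mathbb R\}. \tag{9}
$$

*In particular, if $\mathcal V(A)=\mathbb R^K$, then $\tilde s_t$ is an invertible affine function of $s_t$.*

*(b) Fix any filter $A$ of either type and any bi-Lipschitz $g$ on $\mathbb R^K$, and let $w$ be standard white Gaussian noise. There is a second model as in (a) for which $c^\top s_t$ is an affine function of $\tilde s_t$ only if $c\in\mathcal V(A)$.*

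Thus the latent vector is affinely identifiable for every admissible input **if and only if** $\mathcal V(A)=\mathbb R^K$. For a scalar filter, this means exactly that $\hat a$ has a zero. Part (a) does not assume that the competing filter has a zero.

**Proof:** We prove (a) here and (b) in Appendix B.

The set $g(\mathcal S)\cap\tilde g(\tilde{\mathcal S})$ has full probability. It is a bi-Lipschitz image of positive-measure subsets of both $\mathbb R^K$ and $\mathbb R^{\tilde K}$. Comparing Hausdorff dimensions gives $K=\tilde K$.

Extend both inverse maps to Lipschitz maps on $\mathbb R^M$, and put $h=\tilde g^{-1}\circ g$ and $\tilde h=g^{-1}\circ\tilde g$. The process $h(s_t)$ has the law of $\tilde A*\tilde w$, and the symmetric statement holds for $\tilde h$.

For rational filters, Lemma 1 shows that every element of $\mathcal N(\tilde A^\top)$ annihilates $h(s_t)$. Apply Lemma 4(a) to this space. For a real element $q$, it gives $q_0^\top\tilde s_t=\rho_0^\top s_t+d$ with $\rho_0\in\mathcal V(A)$. This is one inclusion in (9), and exchanging the models gives the other.

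For scalar filters, Lemmas 1 and 4(b) give

$$
\tilde Z+\Sigma(h)\subseteq Z,\qquad Z+\Sigma(\tilde h)\subseteq\tilde Z.
$$

Both spectral sets are nonempty, since $h$ and $\tilde h$ are nonconstant. Hence $Z$ and $\tilde Z$ are both empty or both nonempty. In the first case (9) is trivial. In the second, $\Sigma(h)+\Sigma(\tilde h)$ lies in the finite group (8). Both spectral sets are then finite, so both maps are affine and (9) holds.

Finally, the two sides of (9) have dimensions $1+\dim\mathcal V(A)$ and $1+\dim\mathcal V(\tilde A)$. This proves the last assertion of (a). ∎

### 3.3 Finite-Sample Identifiability Analysis

We observe $x_1,\dots,x_N$, where $N=4n\ell$ and $n$ is even. Put $t_i=(4i-2)\ell$. Choose a real scalar sequence $q$ supported on $[-\ell,\ell]$, with $\|q\|_2=1$ and $\sum_tq_t=0$. For real $f$, define

$$
\hat Q(f)=\frac1n\sum_{i=1}^n\Big(\sum_tq_tf(x_{t_i+t})\Big)^2,\qquad
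\hat V(f)=\frac1n\sum_{i=1}^{n/2}\big(f(x_{t_{2i}})-f(x_{t_{2i-1}})\big)^2. \tag{10}
$$

The first form measures the power passed by $q$, and the second estimates the variance. Over a linear class $\mathcal F$, let $\hat f=(\hat f_1,\dots,\hat f_K)$ consist of the generalized eigenvectors of $(\hat Q,\hat V)$ with the $K$ smallest eigenvalues.

The following conditions replace Assumption 1. No continuity of $g$ or of the features is required.

**Assumption 2 (Latent Process).** The filter is supported on $\{0,\dots,p\}$ with $p\ge1$, and $A_0$ and $A_p$ have rank $K$. The input is a stationary Markov chain of order at most $m$, where $m\ge p$, on a bounded convex open set $\mathcal W\subset\mathbb R^J$. Its transition density relative to the uniform law on $\mathcal W$ lies in $[1/\Lambda,\Lambda]$.

**Assumption 3 (Function Class).** The class $\mathcal F$ is an $R$-dimensional space of real Borel functions, and no nonzero element is almost surely constant. Each $f\in\mathcal F$ has finite variance and satisfies

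$$
|f(x_0)-\mathbb Ef(x_0)|^2\le L\operatorname{Var}f(x_0)\quad\text{almost surely}.
$$

For every $c$ with $\operatorname{Var}(c^\top s_0)=1$, some $f\in\mathcal F$ has $\operatorname{Var}(f(x_0)-c^\top s_0)\le\nu^2$, where $\nu\le1/2$.

The analysis rests on a lower bound on the power of a nonlinear feature that holds at every frequency.

**Lemma 5 (Spectral Floor).** *Under Assumption 2, there is $\kappa>0$, depending only on $(A,\mathcal W,m,\Lambda)$, such that*

$$
\operatorname{Var}\Big(\sum_tq_th(s_t)\Big)\ge\kappa\,\|q\|_2^2\,\min_{c,d}\mathbb E\,|h(s_0)-c^\top s_0-d|^2
$$

*for all real square-integrable $h$ and all real finitely supported $q$.*

**Theorem 3 (Finite-Sample Identifiability).** *Under Assumptions 2 and 3, put*

$$
\varepsilon^2=\frac1{2\pi}\int_{\mathbb T}|\hat q(\omega)|^2\,\|\hat A(\omega)\|_F^2\,d\omega.
$$

*There is a constant $C$, depending only on $(A,\mathcal W,m,\Lambda)$, with the following property. Let $0<\delta<1$, $n\ge CL\log^2(2L/\delta)$ and $\ell\ge C\log(2n/\delta)$. With probability at least $1-\delta$, the estimator is well defined and*

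$$
\min_{H\in\mathbb R^{K\times K},\,d\in\mathbb R^K}\mathbb E\,\|s-H\hat f(g(s))-d\|^2\le\frac C\delta\,(\nu^2+\varepsilon^2), \tag{11}
$$

*where $s$ is an independent copy of $s_0$.*

The proofs are in Appendices C and D. We first replace the windows by independent ones. We then show that $\hat Q$ is small near the latent subspace and bounded below on its orthogonal complement, and finally compare eigenspaces.

Suppose that $\hat A$ vanishes to order $r$ at $\omega_0$. Take

$$
q_t\propto\chi_1(t/\ell)\cos(\omega_0t), \tag{12}
$$

where $\chi_1\ne0$ is smooth, odd and supported on $[-1,1]$. Let $\zeta$ be the distance from $\omega$ to $\{\pm\omega_0\}$. For large $\ell$, summation by parts gives $|\hat q(\omega)|^2\le C\ell(1+\ell\zeta)^{-2r-2}$. Since $\|\hat A(\omega)\|\le C\zeta^r$, we get $\varepsilon=O(\ell^{-r})$. With the smallest permitted $n$ and fixed $\delta$, the bound becomes

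$$
O\Big(\nu^2+\big(L\log^2(2L)/N\big)^{2r}\Big).
$$

This is faster than the usual parametric rate, as happens in cointegration [20]. Without an exact zero, the same calculation gives $\varepsilon=O(\|\hat A(\omega_0)\|+1/\ell)$. A deep spectral valley therefore gives approximate identification.

## 4 Optimization Design

Both forms in (10) are quadratic in the coefficients of $f$, so the estimator is computed by linear algebra. The computation is that of slow feature analysis [21], with the temporal difference replaced by a narrow band-pass filter.

**Algorithm 1: Subspace Identification from a Spectral Zero.**

*Input:* the trajectory, a basis $\Phi=(\Phi_1,\dots,\Phi_R)^\top$ of $\mathcal F$, and the parameters $K,\omega_0,\ell$.

1. Form $q$ by (12), and compute $\Xi_i=\sum_tq_t\Phi(x_{t_i+t})$.
2. Compute $D_i=\Phi(x_{t_{2i}})-\Phi(x_{t_{2i-1}})$.
3. Find the $K$ lowest generalized eigenvectors $b_k$ of $\big(\sum_i\Xi_i\Xi_i^\top,\ \sum_iD_iD_i^\top\big)$.

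*Output:* $\hat f_k=b_k^\top\Phi$ for $k=1,\dots,K$.

After the features are evaluated, the cost is $O(NR+nR^2)$ operations and one $R\times R$ eigendecomposition.

## 5 Examples

**PNL Mixtures Without a Spatial Null Space.** Let $x_{k,t}=g_k(c_k^\top s_t)$, with arbitrary nonzero rows $c_k^\top$ and injective $g_k$. Suppose that Assumption 1 holds, $A$ is rational and $\hat A(\omega_0)=0$. Each channel is an instance of (1) with latent dimension one and filter $c_k^\top A$. Theorem 1 removes $g_k$ using that channel alone. The mixing matrix can therefore be square or fat, which is the case left open in [1].

**Separation of Dependent Components.** Let $A$ be rational and diagonal. Suppose that only its $k$th diagonal entry vanishes at $\omega_k$. Theorem 1 with $\Omega=\{\omega_k\}$ recovers the $k$th component up to scale and shift. The other components may depend on it and need not have any spectral zero.

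**An Identifiable Component With No Notch.** Take

$$
s_{1,t}=w_{1,t}-w_{1,t-1},\qquad s_{2,t}=w_{1,t}+w_{2,t}-w_{2,t-1}.
$$

Only the first direction has a notch. However, both $q_t=(1,0)^\top$ and $q_t=(t,1)^\top$ are null sequences, so Theorem 2 identifies the whole latent subspace. This is why (2) allows polynomial growth. The example parallels multicointegration [22].

**Local Freedom Cannot Be Dropped.** Let $\hat a=1$ on $[-3\beta,3\beta]$, with $Z\ne\emptyset$. Let $y$ be a centered Gaussian process with flat spectrum on $[-\beta,\beta]$, and put $w_t=y_t+y_t^3$. Then $s=a*w=w$, and every part of Assumption 1 other than local freedom holds. Yet $y_t$ is a nonaffine Lipschitz function of $s_t$ with a notch at every point of $Z$.

## 6 Conclusion

The null-space principle of Lyu and Fu extends from channel-wise distortions to general nonlinear mixtures once the null space is taken along time. One spectral zero identifies dependent latent components up to an affine map. For the two filter classes considered, the temporal null space describes exactly which directions are always identifiable.

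Several limitations remain. First, the zero must be present before the nonlinear mixing, so filtering the observations does not supply it. Second, the observations are noiseless. Third, Theorem 3 uses a stronger latent model than Theorems 1 and 2, and the choice (12) uses a known frequency. Its constant may grow quickly with the dimension and the memory, and we do not claim that its rate is minimax optimal.

# Supplementary Material

## A Proofs of Lemmas 1 and 2

### A.1 Tapered Sums

Let $v$ be a stationary scalar process with finite second moment. Let $\theta$ be a summable filter with $|\hat\theta(\xi)|\le C|\xi-\omega|^{j+1}$, where distances are taken on $\mathbb T$. We claim that

$$
\sum_t\chi(t/n)\,t^je^{i\omega t}(\theta*v)_t\to0\quad\text{in }L^2. \tag{13}
$$

Put $P_n(\zeta)=\sum_t\chi(t/n)t^je^{i\zeta t}$. The trivial bound and $j+2$ summations by parts give

$$
|P_n(\zeta)|\le Cn^{j+1}(1+n|\zeta|)^{-j-2}.
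$$

The second moment in (13) equals $\int|P_n(\omega+\xi)\hat\theta(-\xi)|^2d\mu_v(\xi)$. With $\zeta=\omega+\xi$,

$$
|P_n(\zeta)\hat\theta(-\xi)|\le C\,\frac{(n|\zeta|)^{j+1}}{(1+n|\zeta|)^{j+2}}.
$$

The right side is uniformly bounded and tends to zero for every $\zeta$, including $\zeta=0$. Dominated convergence proves (13).

For either filter type, $\hat A$ is Lipschitz. Apply (13) with $j=0$ to each entry of $c^\top A$ and the matching coordinate of $w$. This proves the first statement of Lemma 1.

### A.2 The Null Space of a Rational Filter

Clear denominators in $\hat A$ and take the Smith normal form over $\mathbb R[z]$, with $z=e^{i\omega}$. Separating the unit-circle roots of the diagonal entries gives a factorization of filters

$$
A=U\Theta B,\qquad\Theta=\operatorname{diag}(\theta_1,\dots,\theta_K). \tag{14}
$$

Here $U$ and $U^{-1}$ are real polynomial matrices. Each $\theta_k$ is a nonzero real polynomial whose roots all lie on the unit circle. The filter $B$ is real and rational, with no poles and full row rank on the circle.

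The right inverse $\hat B^*(\hat B\hat B^*)^{-1}$, where $^*$ is the conjugate transpose, is analytic on the circle. Its coefficients decay exponentially, so $B^\top$ is injective on sequences of polynomial growth. Hence $A^\top q=0$ if and only if $\Theta^\top U^\top q=0$.

Solving these scalar recurrences shows that $\mathcal N(A^\top)$ has the finite basis

$$
(U^{-1})^\top\big(t^je^{i\omega t}e_k\big)_t,
$$

where $e_k$ is a coordinate vector and $e^{i\omega}$ is a root of $\theta_k$ of multiplicity greater than $j$. The space is shift-invariant because $A^\top$ commutes with shifts.

For such a basis element, take $q^{(n)}=(U^{-1})^\top(\chi(t/n)t^je^{i\omega t}e_k)_t$. These sequences are finitely supported, converge pointwise and obey a common polynomial bound. Their pairing with $s$ is the sum in (13), with $\theta=\theta_k$ and $v$ the $k$th coordinate of $B*w$. By linearity, every null sequence annihilates $s$. ∎

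### A.3 Proof of Lemma 2

Let $T$ be the shift, and adjoin the constants to the given space. If the quotient by the constants is nonzero, $T$ has an eigenvector on it. Thus $F\circ T=\lambda F+b$ for some nonconstant $F$.

For an independent copy $w'$, the function $G=F(w)-F(w')$ is nonzero and satisfies $G\circ(T\times T)=\lambda G$. Stationarity forces $|\lambda|=1$. The product of a weakly mixing system with itself is weakly mixing [23]. Hence $|G|$ is constant by ergodicity, and $G$ is then constant as a bounded eigenfunction. Since $G$ is antisymmetric in $(w,w')$, it is zero. This is a contradiction. ∎

## B Proof of Theorem 2(b)

If $\mathcal V(A)=\mathbb R^K$, there is nothing to prove.

Suppose first that $A$ is rational. After a linear change of latent coordinates, $\mathcal V(A)=\mathbb R^{K'}\times\{0\}$. Split the rows of $A$ accordingly into $A'$ and $A''$. By (14), $A'=PB'$, where $P=U\Theta$ is a square polynomial matrix and $B'$ has full row rank on the circle. Let $B$ be the filter obtained by stacking $B'$ and $A''$. If $K'=0$, take $B=A$.

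We claim that $B$ has full row rank on the circle. Otherwise it has a nonzero null sequence $e^{i\omega t}(c',c'')$, and $c''\ne0$ because $B'$ has full row rank. The equation $P^\top q'=(e^{i\omega t}c')_t$ has a solution of polynomial growth. Indeed, each scalar recurrence with this right side has a solution equal to a polynomial times $e^{i\omega t}$, and $U$ has a polynomial inverse. Then

$$
(q'_t,\ e^{i\omega t}c'')_t\in\mathcal N(A^\top).
$$

Its real or imaginary part contradicts the form of $\mathcal V(A)$.

For a scalar filter with $Z=\emptyset$, take $K'=0$ and $B=A$, which again has full rank everywhere.

In both cases, $v=B*w$ is Gaussian, with spectral density bounded below by a positive multiple of the identity. In law, it is the sum of white Gaussian noise and an independent process, so it is locally free. It is weakly mixing because it is a factor of an i.i.d. process. Writing $v=(v',v'')$, we have $s=(P*v',v'')$.

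For any bi-Lipschitz bijection $\psi$ of $\mathbb R^{K-K'}$, define

$$
\tilde w_t=(v'_t,\psi(v''_t)),\qquad\tilde A=\operatorname{diag}(P,I),\qquad\tilde g(y',y'')=g(y',\psi^{-1}(y'')).
$$

This model has the same filter type, satisfies Assumption 1, and generates the same $x_t$. Let $\psi^{-1}$ apply $y\mapsto y+\frac12\tanh y$ to each coordinate. Then $c^\top s_t$ is affine in $\tilde s_t$ only if $c''=0$. ∎

## C Proof of Lemma 5

### C.1 Independent Inputs

First let $w_0,\dots,w_p$ be independent and uniform on $\mathcal W$. The vector $S=A_0w_p+\dots+A_pw_0$ has a density $\varphi$ that is continuous and positive on the bounded convex open set $\mathcal S=\sum_uA_u\mathcal W$.

Let $E_u$ integrate out $w_u$. On $L^2(\varphi)$, consider the squared norm of the Hoeffding interaction between the two endpoints:

$$
\begin{aligned}
\mathcal I(h)&=\|(I-E_0)(I-E_p)h(S)\|_2^2\\
&=\|h(S)\|_2^2-\|E_0h(S)\|_2^2-\|E_ph(S)\|_2^2+\|E_0E_ph(S)\|_2^2.
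\end{aligned}
$$

The operator $h\mapsto E_ph(S)$ is Hilbert–Schmidt. To see this, write $S=X+Y$ with $X=A_0w_p$. The density $\varphi_X$ is bounded, and $\mathbb E\varphi_X(z-Y)=\varphi(z)$. The squared Hilbert–Schmidt norm is therefore

$$
\mathbb E\int_{\mathcal S}\frac{\varphi_X(z-Y)^2}{\varphi(z)}\,dz\le\|\varphi_X\|_\infty\operatorname{vol}(\mathcal S)<\infty.
$$

The same argument applies to $E_0$. Thus $\mathcal I$ is the quadratic form of a positive semidefinite operator equal to the identity plus a compact operator.

If $\mathcal I(h)=0$, then $h(S)$ is a sum of functions that each omit $w_0$ or $w_p$. Its mixed distributional derivative vanishes, so $A_p^\top(\nabla^2h)A_0=0$ on $\mathcal S$. Both matrices have full row rank, so $h$ is affine. Conversely, $\mathcal I$ vanishes on affine functions.

The Fredholm alternative now gives $\kappa_0>0$ with

$$
\mathcal I(h)\ge\kappa_0\min_{c,d}\|h(S)-c^\top S-d\|_2^2. \tag{15}
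$$

### C.2 Markov Inputs

Put $b=m+p+1$ and fix a residue $j$ modulo $b$. For $t\equiv j$, call $\{t-p,\dots,t\}$ a block. Consecutive blocks are separated by $m$ sites. Let $\mathcal G$ be generated by the inputs at all separating sites. Given $\mathcal G$, the blocks are independent, and the law of each depends only on its two adjacent separators.

The terms of $F=\sum_uq_uh(s_u)$ that involve the block ending at $t$ form the sum

$$
F_t=\sum_{|u-t|\le p}q_uh(s_u).
$$

Since $m\ge p$, no term involves two blocks. Therefore

$$
\operatorname{Var}F\ge\sum_{t\equiv j}\mathbb E\,\big|F_t-\mathbb E[F_t\mid\mathcal G]\big|^2.
$$

Each summand involves only $2m+p+1$ consecutive inputs. Their density relative to the uniform product law is at least $\Lambda^{-(2m+p+1)}$. Pass to that product law and apply the orthogonal projection $(I-E_{t-p})(I-E_t)$. It removes the conditional mean and all terms of $F_t$ other than $q_th(s_t)$, because only $s_t$ involves both endpoints of the block. Each summand is thus at least $\Lambda^{-(2m+p+1)}q_t^2\,\mathcal I(h)$.

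The minimum in (15) is at least $\Lambda^{-(p+1)}$ times the corresponding minimum under the true law. Averaging over $j$ proves the lemma with $\kappa=\kappa_0\Lambda^{-2b}/b$. ∎

## D Proof of Theorem 3

Both forms in (10) ignore additive constants. We therefore center all features and use the standard deviation as the norm $\|\cdot\|$. The estimator does not depend on the choice of basis, so let $\Phi$ be orthonormal. Assumption 3 gives $\sum_k\Phi_k(x_0)^2\le L$ almost surely, and hence $R\le L$.

Let $\mathcal L$ be the space of centered linear functions of $s_0$, with orthonormal basis $e_1,\dots,e_K$. Let $u_k$ be the projection of $e_k$ onto $\mathcal F$, and put $\mathcal U=\operatorname{span}(u_k)$. By Assumption 3,

$$
\Big\|\sum_k\alpha_k(u_k-e_k)\Big\|\le\nu\|\alpha\|_2,\qquad\Big\|\sum_k\alpha_ku_k\Big\|\ge\tfrac12\|\alpha\|_2. \tag{16}
$$

Thus $\dim\mathcal U=K$. Its orthogonal complement $\mathcal U^\perp$ in $\mathcal F$ is orthogonal to $\mathcal L$.

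### D.1 Moment Bounds and Independent Windows

Let $\mathcal H_t=\sigma(w_u:u\le t)$. Given any past, the law of the next $m$ inputs dominates $\Lambda^{-m}$ times the uniform product law. By Doeblin coupling, the conditional law of $(w_u)_{u\ge j}$ given $\mathcal H_0$ is within $C\gamma^j$ of its stationary law in total variation, for some $\gamma<1$.

Let $G_t=G(w_{t-p},\dots,w_t)$ be centered, with values in a Euclidean space. For finitely supported real $\alpha$ and $k\ge2$, we claim that

$$
\Big\|\sum_t\alpha_tG_t\Big\|_{L^2}\le C\|\alpha\|_2\|G_0\|_{L^2},\qquad
\Big\|\sum_t\alpha_tG_t\Big\|_{L^k}\le C\sqrt k\,\|\alpha\|_2\|G_0\|_{L^\infty}. \tag{17}
$$

The operator $G\mapsto\mathbb E[G_j\mid\mathcal H_0]-\mathbb EG_j$ has norm at most $C\gamma^j$ on $L^\infty$ and at most $2$ on $L^1$. Its norm on $L^2$ is at most $C\gamma^{j/2}$, by interpolation. Write

$$
G_t=\sum_{j\ge0}\big(\mathbb E[G_t\mid\mathcal H_{t-j}]-\mathbb E[G_t\mid\mathcal H_{t-j-1}]\big).
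$$

For fixed $j$, the summands are martingale differences in $t$, and their norms decay geometrically in $j$. Orthogonality and summation over $j$ give the first bound in (17). The second follows in the same way from the Hilbert-space Azuma inequality [24], which gives $\|\sum_td_t\|_{L^k}\le C\sqrt k\,(\sum_t\|d_t\|_{L^\infty}^2)^{1/2}$ for martingale differences $d_t$.

The windows in (10) depend on input intervals at distance $2\ell-p\ge\ell$ from one another. Their joint law is within $Cn\gamma^\ell\le\delta/4$ of the law of independent windows. It suffices to treat independent windows, with total failure probability $3\delta/4$.

### D.2 Bounds on the Quadratic Forms

We use the matrix Chernoff inequality [25]. Let $Y$ be a sum of independent positive semidefinite matrices of size at most $R$, each with norm at most $\beta$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EY$. Then

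$$
\Pr(\lambda_{\min}(Y)\le\mu_-/2)\le Re^{-\mu_-/(8\beta)},\qquad
\Pr(\lambda_{\max}(Y)\ge2\mu_+)\le Re^{-\mu_+/(3\beta)}.
$$

The matrix of $\hat V$ has mean $I$, and its summands have norm at most $4L/n$. With probability at least $1-\delta/4$,

$$
\tfrac12\|f\|^2\le\hat V(f)\le2\|f\|^2\qquad\forall f\in\mathcal F. \tag{18}
$$

Next put $\Xi=\sum_tq_t\Phi(x_t)$. By Lemma 5, $\mathbb E\,\Xi\Xi^\top$ is at least $\kappa I$ as a form on $\mathcal U^\perp$. By (17), $\|\Xi\|_2/\sqrt L$ is sub-Gaussian with a bounded constant. Hence, for $\tau=CL\log(2L)$,

$$
\mathbb E\big[\|\Xi\|_2^2\,\mathbf 1\{\|\Xi\|_2^2>\tau\}\big]\le\kappa/2.
$$

Discarding windows with $\|\Xi_i\|_2^2>\tau$ can only decrease $\hat Q$. Apply matrix Chernoff to the truncated summands on $\mathcal U^\perp$, with $\beta=\tau/n$. With probability at least $1-\delta/4$,

$$
\hat Q(v)\ge\tfrac\kappa4\|v\|^2\qquad\forall v\in\mathcal U^\perp. \tag{19}
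$$

Parseval's identity gives $\varepsilon^2=\sum_u\|\sum_tq_tA_{t-u}\|_F^2$. Applying (17) to the centered coordinates of $w$ yields $\mathbb E\hat Q(e_k)\le C\varepsilon^2$. Applying it to $u_k-e_k$ yields $\mathbb E\hat Q(u_k-e_k)\le C\nu^2$.

Put $\eta^2=C(\nu^2+\varepsilon^2)/\delta$, with $C\ge1$ large enough. By Markov's inequality, $\sum_k\hat Q(u_k)\le\eta^2$ with probability at least $1-\delta/4$. Together with (16), this gives

$$
\hat Q(u)\le4\eta^2\|u\|^2\qquad\forall u\in\mathcal U. \tag{20}
$$

### D.3 Combining the Bounds

Suppose that (18)–(20) hold. By Courant–Fischer, the $K$th smallest generalized eigenvalue is at most $8\eta^2$. Every unit vector $f$ in $\hat{\mathcal U}=\operatorname{span}(\hat f_1,\dots,\hat f_K)$ therefore satisfies $\hat Q(f)\le16\eta^2$.

Write $f=u+v$ with $u\in\mathcal U$ and $v\in\mathcal U^\perp$. Since $\hat Q^{1/2}$ is a seminorm,

$$
\tfrac{\sqrt\kappa}2\|v\|\le\hat Q(v)^{1/2}\le\hat Q(f)^{1/2}+\hat Q(u)^{1/2}\le6\eta.
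$$

By (16), $\operatorname{dist}(u,\mathcal L)\le2\nu$. Thus every unit vector of $\hat{\mathcal U}$ is within $C\eta$ of $\mathcal L$.

The two spaces have the same dimension, so their largest principal angle is symmetric. Every unit vector of $\mathcal L$ is therefore within $C\eta$ of $\hat{\mathcal U}$. Applying this to the centered coordinates of $s$ proves (11). ∎
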